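# Sharp Convergence Rates for Quantile and Multi-Disjunctive Closures of Chance-Constrained Problems with Finite Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated rounds of quantile cuts are known to recover the convex hull of a chance-constrained problem in the limit. We determine the speed of this convergence, and how much is gained by an iterated form of the multi-disjunctive inequalities of Cattaruzza et al. All closures are taken in the space of the original variables. For covering problems with $n$ continuous variables and at most $k$ violated scenarios, the worst-case ratio between the optimal value and the bound after $t$ quantile rounds is exactly $1+k/t$ if $n$ is unrestricted. For $n,k\ge2$ and small $\varepsilon$, both closures need $\Theta(\min\{k/\varepsilon,\,n/\varepsilon^2\})$ rounds in the worst case to reach the ratio $1+\varepsilon$. The early rounds behave differently. For $t\le n$ and unrestricted $k$, the worst-case ratio of the quantile closure has order $n/t$. Multi-disjunctive rounds reduce it to order $1+\ln(n/t)$ if each scenario has one row, but save only a logarithmic factor in general. For feasible, bounded mixed-integer linear problems, we prove that the distance to the convex hull is $O(1/t)$. An instance with two variables and four scenarios attains this order for both closures.

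*2020 Mathematics Subject Classification.* 90C11, 90C15, 90C57.

*Key words and phrases.* Chance constraints, Quantile cuts, Disjunctive inequalities, Closures, Convergence rates.

## 1. Introduction

A linear chance-constrained problem (CCP) with finite support has the form

$$\mathrm{opt}=\min\{c^\top x: x\in F\},\qquad F=\{x\in X:\ p(\{s\in\mathcal S: x\notin X^s\})\le\tau\}.\tag{1}$$

Here, $X\subseteq\mathbb R^n$ is closed, $\tau\in(0,1)$, and $\mathcal S$ is a set of $N$ scenarios with probabilities $p^s>0$. Scenario $s$ defines the set $X^s=\{x\in X:A^sx\ge b^s\}$, where $A^s$ has $m$ rows. We write $p(K)=\sum_{s\in K}p^s$, $[a:b]=\{a,\dots,b\}$, and $a^+=\max\{a,0\}$, and we assume $F\neq\emptyset$. The *violation number* is

$$k=\max\{|K|:K\subseteq\mathcal S,\ p(K)\le\tau\}.$$

As in [5], Problem (1) is called a *chance-constrained covering-type problem* (CCCOP) if $X=\mathbb R^n_{\ge0}$, $A^s\ge0$, and $b^s=\mathbb 1$. For these problems we assume $c>0$. The case of $m=1$ and equiprobable scenarios is the *covering-type $k$-violation linear problem* (CKVLP).

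Two families of cuts for (1) involve the variables $x$ only. Quantile cuts can be applied in rounds, and Xie and Ahmed [19] show that the resulting relaxations converge to $\operatorname{conv}F$. Cattaruzza, Labbé, Petris, Roland, and Schmidt [5] introduce multi-disjunctive valid inequalities (MD-VIs). They prove that, for CCCOPs, the closure of these is contained in the first quantile closure, sometimes strictly. This leaves two quantitative questions. How many rounds does a given accuracy require? Do multi-disjunctions reduce this number?

**Outline and Contributions.** Section 2 discusses earlier work. Section 3 defines the $t$-th quantile closure $\mathcal Q^t$ and the $t$-th multi-disjunctive closure $\mathcal D^t\subseteq\mathcal Q^t$. The inequalities of [5] do not depend on the current relaxation, so we extend them to a form that can be iterated. Its first round implies all MD-VIs.

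Let $\Gamma_{\mathcal Q}(n,k,t)$ be the supremum of $\mathrm{opt}/\min\{c^\top x:x\in\mathcal Q^t\}$ over all CCCOPs with at most $n$ variables, violation number at most $k$, and arbitrary probabilities. Define $\Gamma_{\mathcal D}$ in the same way. The argument $\infty$ means that the parameter is unrestricted. Our main result is the following, where $\Theta$ hides absolute constants.

**Theorem 1.** *Let $n,k\ge2$ and $t\ge1$ be integers.*

*(a) $\Gamma_{\mathcal Q}(\infty,k,t)=1+k/t$.*

*(b) If $t\ge\min\{n,k\}$, then both $\Gamma_{\mathcal Q}(n,k,t)$ and $\Gamma_{\mathcal D}(n,k,t)$ are $1+\Theta\big(\min\{k/t,\sqrt{n/t}\}\big)$.*

*(c) If $t\le\min\{n,k\}$, then $\Gamma_{\mathcal Q}(n,k,t)=\Theta(\min\{n,k\}/t)$.*

*(d) If $t\le n$, then $\Gamma_{\mathcal D}(n,\infty,t)=\Theta\Big(\dfrac{n/t}{1+\ln(n/t)}\Big)$.*

*If the suprema are restricted to $m=1$, or even to CKVLPs, then (a)–(c) remain true and the order in (d) becomes $\Theta(1+\ln(n/t))$.*

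Thus, for single-row scenarios, multi-disjunctions replace a large worst-case ratio by its logarithm. Once the ratio is close to one, they save at most a constant factor.

Section 4 proves the upper bounds for $\mathcal Q^t$. It also gives rates for Problem (1) without the covering assumption. Section 5 proves the upper bounds for $\mathcal D^t$. Section 6 constructs matching instances, and Section 7 concludes.

## 2. Literature Review

Quantile cuts go back to Luedtke [11] and to Qiu et al. [16], who study their first closure for the CKVLP. The work closest to ours is [19]. It describes the quantile closure by finitely many disjunctions, proves convergence of its iterates, and proves finite convergence in the pure integer case. To our knowledge, no rate of convergence has been published. Convergence in the limit is also known for disjunctive cuts in general mixed-integer programming [7, 12].

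For equiprobable covering problems, scaling the linear relaxation gives the approximation factor $k+1$ [2], and so does the ALSO-X method [9]. Theorem 1(a) has this value at $t=1$. Bicriteria guarantees, which allow a larger risk, are given in [20]. Iterative tightening of big-$M$ coefficients is used in [15, 16], and further families of cuts appear in [6, 13].

Several of our tools have antecedents elsewhere. The decompositions defining $\mathcal D^t$ are of lift-and-project type [3, 10] and are related to the primal forms of the Lagrangian duals in [1]. Bounding the depth of repeated convex decompositions by a convex potential is a standard idea for martingales [14]. The logarithm in Proposition 5 is of the same nature as the one in the Stein–Weiss inequality for sums in weak $L^1$ [17]. Lemma 1 uses partitions in the spirit of Tverberg [18].

## 3. Iterated Closures

Let $\mathbb Q_{1-\tau}[d^s]=\min\{q:p(\{s:d^s\le q\})\ge1-\tau\}$ be the $(1-\tau)$-quantile of values $d^s$. The scenarios with $d^s\ge\mathbb Q_{1-\tau}[d^s]$ have total probability greater than $\tau$.

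### 3.1. Definitions

For a closed convex set $Z$, let

$$\mathcal Q(Z)=\bigcap_{\bar{\mathcal S}:\,p(\bar{\mathcal S})>\tau}\operatorname{cl}\operatorname{conv}\bigcup_{s\in\bar{\mathcal S}}(Z\cap X^s).\tag{2}$$

This is the intersection of all quantile cuts $\alpha^\top x\ge\mathbb Q_{1-\tau}[\beta^s]$ with $\beta^s=\inf\{\alpha^\top x:x\in Z\cap X^s\}$; see [19]. Indeed, such a cut is valid on $Z\cap X^s$ for a set of scenarios of probability greater than $\tau$. Conversely, $\min_{s\in\bar{\mathcal S}}\beta^s\le\mathbb Q_{1-\tau}[\beta^s]$ whenever $p(\bar{\mathcal S})>\tau$.

A multi-disjunction uses more information: a feasible point satisfies scenarios of $\bar{\mathcal S}$ of total probability at least $r=p(\bar{\mathcal S})-\tau>0$. A *decomposition* of $z$ for $(Z,\bar{\mathcal S})$ consists of weights $w^s\in[0,p^s]$ and points $u^s\in\operatorname{conv}(Z\cap X^s)$ and $\bar u^s\in Z$ such that

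$$\sum_{s\in\bar{\mathcal S}}w^s=r,\qquad\sum_{s\in\bar{\mathcal S}}w^su^s=rz,\qquad w^su^s+(p^s-w^s)\bar u^s=p^sz\quad(s\in\bar{\mathcal S}).\tag{3}$$

Points with coefficient zero are omitted. Let $H(Z,\bar{\mathcal S})$ be the closure of the set of points that have a decomposition. This set is convex, since (3) is linear in $z$, $w^s$, $w^su^s$, and $(p^s-w^s)\bar u^s$. We define

$$\mathcal D(Z)=\bigcap_{\bar{\mathcal S}:\,p(\bar{\mathcal S})>\tau}H(Z,\bar{\mathcal S}).$$

Finally, $\mathcal Q^0=\mathcal D^0=\operatorname{cl}\operatorname{conv}X$, $\mathcal Q^t=\mathcal Q(\mathcal Q^{t-1})$, and $\mathcal D^t=\mathcal D(\mathcal D^{t-1})$.

### 3.2. Dominance Relations

Let $W=\{w\in\mathbb R^{\bar{\mathcal S}}:0\le w^s\le p^s,\ \sum_sw^s=r\}$. The covering inequalities of [5] are

$$\sum_{i=1}^nx_i\max_{w\in W}\sum_{s\in\bar{\mathcal S}}(\lambda^s)^\top A^s_{\cdot i}w^s\ \ge\ \min_{w\in W}\sum_{s\in\bar{\mathcal S}}(\lambda^s)^\top b^sw^s.\tag{4}$$

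We allow all $\lambda^s\in\mathbb R^m_{\ge0}$. This covers every positive scaling of the rows, and hence the MD-VIs.

**Proposition 1.** *We have $\operatorname{conv}F\subseteq\mathcal D^t\subseteq\mathcal Q^t$ for all $t$. If $X\subseteq\mathbb R^n_{\ge0}$, then $\mathcal D^1$ satisfies all inequalities (4). For a CCCOP with nonempty sets $X^s$, these inequalities and $x\ge0$ describe $\mathcal D^1$.*

*Proof.* A point $z\in F\cap Z$ has a decomposition with $u^s=\bar u^s=z$ and with $w$ supported on scenarios that $z$ satisfies. The first two equations of (3) give $\mathcal D(Z)\subseteq\mathcal Q(Z)$. Both operators are monotone in $Z$, which proves the first claim.

Consider a decomposition of $z$ with $Z\subseteq\mathbb R^n_{\ge0}$. If $z_i>0$, then $(w^su^s_i/z_i)_s\in W$. If $z_i=0$, then all $w^su_i^s$ vanish. Hence the left-hand side of (4) at $z$ is at least $\sum_sw^s(\lambda^s)^\top A^su^s\ge\sum_sw^s(\lambda^s)^\top b^s$. This proves the second claim.

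Now let $z\ge0$ satisfy (4) for a given $\bar{\mathcal S}$ and all $\lambda\ge0$. By the separation theorem, there are $w,\omega_1,\dots,\omega_n\in W$ with $\sum_iA^s_{\cdot i}z_i\omega_i^s\ge w^sb^s$ for all $s\in\bar{\mathcal S}$. The vectors $\zeta^s=(z_i\omega_i^s)_i$ satisfy

$$0\le\zeta^s\le p^sz,\qquad\sum_s\zeta^s=rz,\qquad A^s\zeta^s\ge w^sb^s.$$

If $0<w^s<p^s$ for all $s$, then $u^s=\zeta^s/w^s$ yields a decomposition. The same linear conditions hold for a point $z^\circ\in\bigcap_sX^s$ with weights $rp^s/p(\bar{\mathcal S})\in(0,p^s)$. Such a point exists because the sets $X^s$ are nonempty and upward closed. Thus $(1-\delta)z+\delta z^\circ$ has a decomposition for every $\delta\in(0,1]$, and $z\in H(X,\bar{\mathcal S})$. □

For $\bar{\mathcal S}=\mathcal S$, the values $y^s=w^s/p^s$ also show that $\mathcal D(Z)$ lies in the projection of every big-$M$ relaxation whose constants are valid on $Z$. By monotonicity, our lower bounds for $\mathcal D^t$ hold for every procedure whose rounds replace $Z$ by a superset of $\mathcal D(Z)$.

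### 3.3. A Membership Criterion

**Lemma 1.** *Let the scenarios be equiprobable and $\tau=k/N$. Suppose that there are $N-k$ pairwise disjoint groups $J\subseteq\mathcal S$, each with $z\in\operatorname{conv}\bigcup_{s\in J}(Z\cap X^s)$. Then $z\in\mathcal D(Z)$.*

*Proof.* Let $|\bar{\mathcal S}|=k+j$ with $j\ge1$. The complement of $\bar{\mathcal S}$ has $N-k-j$ elements, so we can select $j$ groups contained in $\bar{\mathcal S}$. For each of them, write $z$ as a convex combination $\sum_{s\in J}\mu^su^s$ with $u^s\in\operatorname{conv}(Z\cap X^s)$. Put $w^s=\mu^s/N$ and, if $\mu^s<1$, put $\bar u^s=(z-\mu^su^s)/(1-\mu^s)\in Z$. For all other scenarios, put $w^s=0$ and $\bar u^s=z$. Then (3) holds with $r=j/N$. □

## 4. Convergence of the Quantile Closure

We repeatedly use the following consequence of (2). If $p(\bar{\mathcal S})>\tau$ and a continuous convex function is at most $\beta$ on $\mathcal Q^{t-1}\cap X^s$ for all $s\in\bar{\mathcal S}$, then it is at most $\beta$ on $\mathcal Q^t$.

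### 4.1. General Problems

In the next result, $d^s$ measures the violation of scenario $s$, and $v$ measures the error that we want to bound.

**Theorem 2.** *Let $v$ and $d^s$, $s\in\mathcal S$, be continuous convex functions on $\mathcal Q^0$. Suppose that $d^s\le1$ on $X$, that $d^s\le0$ on $X^s$, and that $v(x)\le\mathbb Q_{1-\tau}[d^s(x)]$ for all $x\in X$. Then, for $t\ge1$,*

$$v\le\frac{k}{k+t}\quad\text{on }X\cap\mathcal Q^t\text{ and on }\mathcal Q^{t+1}.$$

*Proof.* For $K\subseteq\mathcal S$, define

$$f^t_K=\sum_{s\in K}d^s+(t+k-|K|)\,v=(t+k)\,v+\sum_{s\in K}(d^s-v).$$

We show by induction on $t$ that $f^t_K\le k$ on $X\cap\mathcal Q^t$ whenever $|K|\le k$. For $t=0$, this follows from $d^s\le1$ and $v\le1$ on $X$.

Let $t\ge1$ and $z\in X\cap\mathcal Q^t$. Among the scenarios with $d^s(z)\ge v(z)$, let $J$ consist of $k+1$ with the largest values $d^s(z)$, or of all of them if there are fewer. In both cases $p(J)>\tau$. The second expression for $f_K^t$ shows that $f^t_K(z)\le f^t_J(z)$ for all $K$ with $|K|\le k$.

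The function $f^t_J$ is convex because $t+k-|J|\ge0$. For $s\in J$ and $u\in\mathcal Q^{t-1}\cap X^s$, the induction hypothesis gives

$$f^t_J(u)=d^s(u)+f^{t-1}_{J\setminus\{s\}}(u)\le k.$$

Hence $f_J^t(z)\le k$, which completes the induction. The choice $K=\emptyset$ gives the bound on $X\cap\mathcal Q^t$. It extends to $\mathcal Q^{t+1}\subseteq\operatorname{cl}\operatorname{conv}(X\cap\mathcal Q^t)$ by convexity. □

**Corollary 1.** *Let $X$ be a finite union of polytopes, such as a bounded mixed-integer linear set. There is a constant $\kappa$, depending on the instance, such that all points of $\mathcal Q^{t+1}$, $t\ge1$, have distance at most $\kappa k/(k+t)$ from $\operatorname{conv}F$.*

*Proof.* Let $d^s(x)$ be $\max_j(b^s-A^sx)_j^+$ divided by a positive constant that makes it at most one on $X$. Its quantile is the minimum of $e_K=\max_{s\notin K}d^s$ over all $K$ with $p(K)\le\tau$.

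Fix such a $K$ and one polytope $P$ of $X$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. So if $e_K$ has a zero in $P$, then $\operatorname{dist}(\cdot,F)\le\kappa e_K$ on $P$ for some $\kappa>0$. If it has none, the same follows from compactness. There are finitely many pairs $(K,P)$, so one $\kappa$ serves for all. Apply Theorem 2 with $v=\operatorname{dist}(\cdot,\operatorname{conv}F)/\kappa$. □

In sampled problems, $k$ grows with the sample size. The next bound depends on neither $k$ nor $n$.

**Proposition 2.** *Let $X$ lie in a Euclidean ball of radius $\rho$. Let $v\ge0$ be continuous and convex on $\mathcal Q^0$ with $v(x)\le\mathbb Q_{1-\tau}[\operatorname{dist}(x,X^s)]$ for all $x\in X$. Then $v\le\rho/\sqrt t$ on $X\cap\mathcal Q^t$ for $t\ge1$.*

*Proof.* Center the ball at the origin. We show that $\|z\|_2^2+tv(z)^2\le\rho^2$ on $X\cap\mathcal Q^t$, which is clear for $t=0$. Given $z$ and $t\ge1$, the scenarios with $\operatorname{dist}(z,X^s)\ge v(z)$ have probability greater than $\tau$. For such $s$ and $u\in\mathcal Q^{t-1}\cap X^s$, induction gives

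$$\|u\|_2^2-\|u-z\|_2^2+v(z)^2+(t-1)v(u)^2\le\rho^2.$$

The left-hand side is convex in $u$, so the inequality holds at $u=z$. □

### 4.2. Covering Problems

Positive scalings of the variables commute with both closures. For the rest of this section and in Section 5, we thus consider a CCCOP with $c=\mathbb 1$ and $\mathrm{opt}=1$. We write $|x|=\mathbb 1^\top x$ for the cost of $x\ge0$, and we put $h(\theta)=\theta-\ln(1+\theta)\ge0$ for $\theta>-1$.

**Proposition 3.** *Every $z\in\mathcal Q^t$ with $t\ge1$ is nonzero and satisfies*

$$\frac1{|z|}\le1+\min\Big\{\frac kt,\ \frac{16n}t+4\sqrt{\frac nt}\Big\}.$$

*Proof.* Let $d^s(x)=1-\min_j(A^sx)_j$, and let $q(x)$ be the quantile of these values. If $q(x)<1$, then $x/(1-q(x))\in F$. Hence $1-|x|\le q(x)$ always holds. Theorem 2 with $v=1-|x|$ gives $|z|\ge t/(t+k)$, which is the first bound.

For the second bound, define

$$G(x)=\sum_{i=1}^n\ln(1+nx_i),\qquad\theta(x)=\Big(\frac{1-|x|}{1+|x|}\Big)^+.$$

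The function $\theta^2$ is convex. We claim that $t\theta^2/4\le G$ on $\mathcal Q^t$. This is clear for $t=0$ and wherever $\theta=0$.

Let $t\ge1$, $z\in\mathcal Q^t$, and $0<\vartheta<\theta(z)$. The point $\hat z=z+\vartheta(z+\mathbb 1/n)$ costs less than one. Therefore the set $\bar{\mathcal S}$ of scenarios that it violates has probability greater than $\tau$. Since $X^s$ is upward closed, every $u\in X^s$ with $s\in\bar{\mathcal S}$ has a coordinate $u_i>\hat z_i$. With $\ell$ denoting the affine tangent of $G$ at $z$, we get

$$\ell(u)-G(u)=\sum_{i=1}^nh\Big(\frac{u_i-z_i}{z_i+1/n}\Big)\ge h(\vartheta)\ge\frac{\vartheta^2}4,$$

where the last step uses $\vartheta\le1$. By induction, the convex function $(t-1)\theta^2/4-\ell$ is at most $-\vartheta^2/4$ on $\mathcal Q^{t-1}\cap X^s$ for $s\in\bar{\mathcal S}$, and thus at $z$. Letting $\vartheta\to\theta(z)$ proves the claim.

Now let $|z|<1$ and $\varepsilon=1/|z|-1$. Since $\theta(z)\ge(1-|z|)/2$ and $G(z)\le n|z|$, the claim gives

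$$\frac{\varepsilon^2}{1+\varepsilon}=\frac{(1-|z|)^2}{|z|}\le\frac{16n}t.$$

This implies $\varepsilon\le16n/t+4\sqrt{n/t}$. □

## 5. Convergence of the Multi-Disjunctive Closure

The idea is that every decomposition of a cheap point must change a concave potential substantially. Otherwise, random rounding would produce a feasible point cheaper than the optimum.

Given a decomposition, we write $\mathbb E_s$ for the average with weights $w^s/r$. By (3), $\mathbb E_su^s=z$ and $w^su^s\le p^sz$. We call a set $\bar{\mathcal S}$ with $r>0$ *blocking* for $z$ if the following two conditions hold.

(B1) Every $x\ge0$ with $|x|\le1/2$ satisfies scenarios of $\bar{\mathcal S}$ of total probability less than $r$.

(B2) For every $s\in\bar{\mathcal S}$, the matrix $A^s$ has a row $a$ with $a^\top z<4|z|$.

**Lemma 2.** *Let $G\ge0$ be continuous on $\mathbb R^n_{\ge0}$, and let $\kappa,\Delta>0$. Suppose that $G(z)\ge\mathbb E_sG(u^s)+\Delta$ holds for every $z$ with $G(z)<\kappa$, every blocking set $\bar{\mathcal S}$ for $z$, and every decomposition of $z$ for $(\mathbb R^n_{\ge0},\bar{\mathcal S})$. Then $G\ge\min\{\kappa,t\Delta\}$ on $\mathcal D^t$.*

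*Proof.* We use induction, the case $t=0$ being clear. Let $t\ge1$ and $z\in\mathcal D^t$ with $G(z)<\kappa$. By Propositions 1 and 3, $z\ne0$. Let $\bar{\mathcal S}$ be the set of scenarios violated by $\hat z=z/(4|z|)$. Since $|\hat z|=1/4$, we have $r>0$, and (B2) holds by definition. If some $x$ contradicted (B1), then $x+\hat z$ would be feasible at cost at most $3/4$. So $\bar{\mathcal S}$ is blocking.

The point $z$ is a limit of points $z'$ that have a decomposition for $(\mathcal D^{t-1},\bar{\mathcal S})$. For $z'$ close to $z$, the set $\bar{\mathcal S}$ is still blocking and $G(z')<\kappa$. Hence $G(z')\ge\min\{\kappa,(t-1)\Delta\}+\Delta$, and continuity completes the proof. □

### 5.1. Scenarios with Several Rows

**Proposition 4.** *Let $1\le t\le n$ and $y=n/t$. Every $z\in\mathcal D^t$ satisfies $1/|z|\le384\,y/(1+\ln y)$.*

*Proof.* Let $\gamma=384\,y/(1+\ln y)\ge384$. We verify the hypothesis of Lemma 2 for

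$$G(x)=\gamma n|x|+\sum_{i=1}^n\ln(1+\gamma nx_i),\qquad\kappa=2n,\qquad\Delta=\frac{\gamma}{96}\ln\frac{\gamma}{64}.$$

Take $z$, $\bar{\mathcal S}$, and a decomposition as in that lemma. Then $|z|<2/\gamma$. The row $a$ from (B2) gives

$$w^s\le w^sa^\top u^s\le p^sa^\top z\le8p^s/\gamma.\tag{5}$$

Put $\xi_i=z_i+1/(\gamma n)$, $\theta_i^s=(u_i^s-z_i)/\xi_i$, and $B^s=\sum_ih(\theta^s_i)$. Then $|\xi|<3/\gamma$ and $G(z)-\mathbb E_sG(u^s)=\mathbb E_sB^s$.

Suppose that $\mathbb E_sB^s<\Delta$. Call $s$ *good* if $w^s>0$, $B^s\le2\Delta$, and $|u^s|\le8/\gamma$. By Markov's inequality, the good scenarios have total weight at least $r/4$. By (5), their total probability is at least $\gamma r/32$.

Let $E_1,\dots,E_n$ be independent exponential variables with mean one, and set

$$x_i=z_i+\xi_i(1+\gamma E_i/24).$$

Since $h(\theta)\ge(\theta-1)^+/2$, every good $s$ satisfies

$$\mathbb P(x\ge u^s)=\exp\Big(-\frac{24}{\gamma}\sum_i(\theta_i^s-1)^+\Big)\ge e^{-96\Delta/\gamma}=\frac{64}\gamma.$$

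The exponential distribution is memoryless, so

$$\mathbb E\big[\,|x|\ \big|\ x\ge u^s\big]\le|u^s|+|z|+\Big(1+\frac\gamma{24}\Big)|\xi|\le\frac{13}\gamma+\frac18\le\frac14.$$

Hence $x\ge u^s$ and $|x|\le1/2$ hold together with probability at least $32/\gamma$. Multiplying by $p^s$ and summing over the good scenarios gives at least $r$. Some outcome therefore contradicts (B1), which verifies the hypothesis.

From $1+\ln y\le2\sqrt y$ we get $\gamma/64\ge\sqrt{ey}$, and thus $t\Delta\ge2n$. Lemma 2 yields $2n\le G(z)\le2\gamma n|z|$ on $\mathcal D^t$. □

### 5.2. Scenarios with One Row

A single row can be satisfied by raising a single variable. This permits a much cheaper rounding.

**Proposition 5.** *Let $m=1$ and $1\le t\le n$. Every $z\in\mathcal D^t$ satisfies $1/|z|\le128\,(7+\ln(n/t))$.*

*Proof.* Let $T=4t$, and let $a^s$ be the row of scenario $s$. Define $g(0)=0$ and

$$g(\xi)=\xi\ln\Big(1+\frac1{T\xi}\Big)+\frac1T\ln(1+T\xi),\qquad\text{so that}\qquad g'(\xi)=\ln\Big(1+\frac1{T\xi}\Big).$$

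We verify the hypothesis of Lemma 2 for $G(x)=|x|+\sum_ig(x_i)$, $\kappa=1/64$, and $\Delta=1/(16T)$.

Take $z$, $\bar{\mathcal S}$, and a decomposition as in that lemma. By (B2), $(a^s)^\top z<1/16$ for $s\in\bar{\mathcal S}$. Coordinates with $z_i=0$ vanish in all $u^s$, and we ignore them. Put

$$B_i^s=g(z_i)+g'(z_i)(u_i^s-z_i)-g(u^s_i).$$

Then $G(z)-\mathbb E_sG(u^s)=\mathbb E_s\sum_iB_i^s$. Suppose that this quantity is less than $\Delta$.

We first show that large coefficients carry at least half of the coverage. Since $g$ is concave,

$$B_i^s\ge(u_i^s-2z_i)^+\big(g'(z_i)-g'(2z_i)\big)=(u_i^s-2z_i)^+\ln\frac{2+2Tz_i}{1+2Tz_i}\ge\frac{(u_i^s-2z_i)^+}{2+2Tz_i}.$$

Let $I^s=\{i:a_i^s>T\}$. For $i\notin I^s$, we have $a_i^s(2+2Tz_i)\le4T$, and therefore $a_i^su_i^s\le2a_i^sz_i+4TB_i^s$. It follows that

$$\mathbb E_s\sum_{i\notin I^s}a_i^su_i^s\le\frac18+4T\Delta<\frac12.$$

Using $(a^s)^\top u^s\ge1$ and $w^su^s\le p^sz$, we obtain

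$$\sum_{s\in\bar{\mathcal S}}p^s\sum_{i\in I^s}a_i^sz_i\ge\frac r2.\tag{6}$$

Now let $U_i$ be independent and uniform on $(0,1)$, and set $x_i=\min\{1/T,\,4z_i/U_i\}$. Then $x_i\le1/4$ and

$$\mathbb Ex_i=\int_0^{1/T}\min\{1,4z_i/\xi\}\,d\xi\le4\big(z_i+g(z_i)\big).$$

Hence $\mathbb E|x|\le4G(z)<1/16$.

Fix $s\in\bar{\mathcal S}$. For $i\in I^s$, let $\mathcal E_i$ be the event $U_i\le4a_i^sz_i$. It implies $a_i^sx_i\ge1$, and the probabilities of these events sum to less than $1/4$. By the union bound and Markov's inequality, with probability at least $1/2$ no other event $\mathcal E_j$ occurs and $\sum_{j\ne i}x_j\le1/4$. This is independent of $\mathcal E_i$. Summing over the resulting disjoint events gives

$$\mathbb P\big(x\in X^s,\ |x|\le1/2\big)\ge2\sum_{i\in I^s}a_i^sz_i.$$

By (6), some outcome contradicts (B1). This verifies the hypothesis.

Lemma 2 now gives $G\ge1/64$ on $\mathcal D^t$. For $z\in\mathcal D^t$, the bound $\ln(1+T\xi)\le T\xi$ and Jensen's inequality give

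$$\frac1{64}\le|z|\Big(2+\ln\Big(1+\frac n{4t|z|}\Big)\Big).$$

Let $\gamma=1/|z|$, which we may assume to be at least one. Then $\gamma\le64(3+\ln(n/t)+\ln\gamma)$. The claim follows from $\ln\gamma\le4+\gamma/128$. □

## 6. Worst-Case Instances

All instances in this section have $c=\mathbb 1$, equiprobable scenarios, and $\tau=k/N$. We keep the notation $|x|$ but no longer normalize the optimal value or the right-hand sides.

### 6.1. The Exact Constant for Quantile Cuts

**Proposition 6.** *Let $n=N>k\ge1$ and $t\ge1$, and let scenario $s$ be $x_s\ge1$. Then $\alpha\mathbb 1\in\mathcal Q^t$ for $\alpha=t/(t+k)$. The ratio for $\mathcal Q^t$ is thus at least $(1-k/N)(1+k/t)$.*

*Proof.* Let $Y_j$ be the set of $x\ge0$ with $|x|=N\alpha$ that have at most $j$ coordinates equal to one and all others at most $\alpha$. We show $Y_j\subseteq\mathcal Q^{t-j}$ by downward induction from $j=t$.

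Let $j<t$ and $x\in Y_j\subseteq Y_{j+1}$. In (2), it suffices to consider $|\bar{\mathcal S}|=k+1$. If $x_s=1$ for some $s\in\bar{\mathcal S}$, there is nothing to prove. Otherwise,

$$\sigma=\sum_{s\in\bar{\mathcal S}}x_s\ge(k+1)\alpha-j(1-\alpha)\ge1.$$

Let $\bar x$ agree with $x$ on $\bar{\mathcal S}$ and vanish elsewhere. We use the update of Brewer's sampling method [4]. For $s\in\bar{\mathcal S}$, put

$$u^s=x+\frac{1-x_s}{\sigma-x_s}(\sigma e_s-\bar x),$$

where $e_s$ is the unit vector. This raises coordinate $s$ to one, multiplies the other coordinates in $\bar{\mathcal S}$ by $(\sigma-1)/(\sigma-x_s)\in[0,1)$, and preserves the cost. So $u^s\in Y_{j+1}\cap X^s$.

Since $\sum_{s\in\bar{\mathcal S}}x_s(\sigma e_s-\bar x)=0$, the point $x$ is the convex combination of the $u^s$ with weights proportional to $x_s(\sigma-x_s)/(1-x_s)$. This completes the induction. Finally, $\alpha\mathbb 1\in Y_0$ and $\mathrm{opt}=N-k$. □

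### 6.2. Slow Convergence of Both Closures

The following example shows that the order $1/t$ in Corollary 1 is attained by a fixed instance.

**Example 1.** Let $X=[0,2]^2$, and require two of the four scenarios $x_1\ge1$, $x_1\ge2$, $x_2\ge1$, $x_2\ge2$. Every feasible point has $x_1+x_2\ge2$. However, $(\frac t{t+1},1)$ and $(1,\frac t{t+1})$ belong to $\mathcal D^t$ for all $t\ge0$. Indeed, for $t\ge1$,

$$\Big(\frac t{t+1},1\Big)=\frac t{t+1}\Big(1,\frac{t-1}t\Big)+\frac1{t+1}(0,2).$$

Both points on the right lie in $\mathcal D^{t-1}$, by induction and by feasibility. Lemma 1 applies with the groups $\{x_2\ge1\}$ and $\{x_1\ge1,\ x_2\ge2\}$. The other point is symmetric.

We now extend this mechanism to many thresholds and many pairs of variables.

**Proposition 7.** *Let $n,k\ge2$ and $0<\varepsilon\le1/72$. There is a CKVLP with at most $n$ variables and violation number at most $k$ whose ratio for $\mathcal D^t$ exceeds $1+\varepsilon$ for all*

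$$t\le2^{-19}\min\{k/\varepsilon,\ n/\varepsilon^2\}.$$

*Proof.* Let $M\ge3$ be the largest odd integer not exceeding $\min\{k+1,1/(24\varepsilon)\}$. It is at least half of this minimum. Put

$$d=\min\{\lfloor n/2\rfloor,\lfloor(k+1)/M\rfloor\}\ge1,\qquad\eta=6M\varepsilon\le1/4.$$

Checking the two possible values of $d$ gives $dM\ge\min\{k/2,\,n/(144\varepsilon)\}$. It therefore suffices to treat $t\le dM/(3072\varepsilon)=dM^2/(512\eta)$.

*The instance.* There are $2d$ variables, arranged in $d$ pairs. For each variable and each $j\in[1:M]$, there is a *threshold scenario* $x_i\ge j$. The violation number is $k'=dM-\lceil d/2\rceil\le k$. For each pair, we add $k'+1$ copies of a *sum scenario*, which requires the two variables to sum to at least $M+1-\eta$.

A feasible point satisfies all sum scenarios and at least $dM+\lceil d/2\rceil$ thresholds. If one of its pairs satisfies $M+j$ thresholds, then the sum of this pair is at least

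$$\max\{M+j,\ M+1-\eta\}\ge M+1-\eta+j\eta.$$

With $C=d(M+1-\eta)$, we obtain $\mathrm{opt}\ge C+d\eta/2$.

*States.* A *state* is a vector in which every pair has one of the forms

$$P_a=(a-\eta,\ M+1-a),\qquad P'_a=(a,\ M+1-a-\eta),\qquad a\in[1:M].$$

A state costs $C$. It satisfies all sum scenarios and exactly $M$ thresholds per pair. Call a pair *active* if $2\le a\le M-1$. An active pair splits as

$$P_a=\frac{P'_a+\eta P_{a-1}}{1+\eta},\qquad P'_a=\frac{P_a+\eta P'_{a+1}}{1+\eta}.\tag{7}$$

In each identity, the two vectors on the right satisfy two distinct thresholds, one each, that the vector on the left violates.

Let $\varphi(x)$ be the sum over all pairs of the squared half-difference of their two coordinates. Under (7), the half-difference moves by $\eta$ in one direction or by $1$ in the other, with mean zero and variance $\eta$. A split thus increases $\varphi$ by $\eta$ on average. An inactive pair contributes at least $(M-1-\eta)^2/4\ge M^2/16$ to $\varphi$.

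*Points that survive.* Define

$$\lambda_t(x)=\frac{32(\varphi(x)+t\eta)}{dM^2},\qquad z_t(x)=x+\eta\lambda_t(x)\mathbb 1.$$

We claim that $z_t(x)\in\mathcal D^t$ for every state $x$ and every $t\ge0$. This is clear for $t=0$. If $\lambda_t(x)\ge1$, then $z_t(x)$ satisfies at least $M+1$ thresholds per pair, so it is feasible.

Now let $t\ge1$ and $\lambda_t(x)<1$. Fewer than $d/2$ pairs are inactive, so at least $\lceil d/2\rceil$ are active. Splitting one active pair gives two states $x'$ and $x''$. With the weights of (7), the average of $\lambda_{t-1}(x')$ and $\lambda_{t-1}(x'')$ is $\lambda_t(x)$. So $z_t(x)$ is a convex combination of $z_{t-1}(x')$ and $z_{t-1}(x'')$, which lie in $\mathcal D^{t-1}$ by induction.

In particular, $z_t(x)\in\mathcal D^{t-1}$, and each active pair supplies a group of two scenarios for Lemma 1. Each scenario satisfied by $x$ supplies a singleton group. These groups are disjoint, and there are at least $N-dM+\lceil d/2\rceil=N-k'$ of them. This proves the claim.

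Finally, take $a=(M+1)/2$ in every pair, so that $\varphi(x)=d\eta^2/4$. For $t\le dM^2/(512\eta)$, we get $\lambda_t(x)\le1/18+1/16<1/8$. Hence $|z_t(x)|\le C+d\eta/4\le d(M+1)$. The ratio is therefore at least $1+\eta/(4(M+1))>1+\varepsilon$. □

### 6.3. The Early Multi-Disjunctive Rounds

**Proposition 8.** *Let $t\ge1$ and $y=n/t\ge4$.*

*(a) Some CKVLP with $n$ variables has ratio at least $\frac14\ln(y/2)$ for $\mathcal D^t$.*

*(b) Some CCCOP with at most $n$ variables has ratio at least $y/(16\log_2y)$ for $\mathcal D^t$.*

*Proof.* (a) Let $M=\lfloor y/2\rfloor$ and $n'=\lceil n/2\rceil\ge M$. Take the scenarios $x_i\ge j$ for $i\in[1:n]$ and $j\in[1:M]$, and choose $k$ such that

$$N-k=\sum_{j=1}^M\lfloor n'/j\rfloor\ge\frac n4\ln\frac y2.$$

A point satisfies at most $|x|$ scenarios, so $\mathrm{opt}\ge N-k$.

Let $Y_l$ be the set of $x\ge0$ with $|x|=n$ that have at least $n-lM$ coordinates equal to one. If $l<t$, then $x\in Y_l$ has at least $n'$ such coordinates. For each $j\in[1:M]$, form $\lfloor n'/j\rfloor$ disjoint sets $I$ of $j$ of them. The point $x$ is the average of the $j$ points obtained by concentrating the mass of $I$ on one coordinate $i\in I$. These points lie in $Y_{l+1}$ and satisfy $x_i\ge j$. This gives $N-k$ disjoint groups. By Lemma 1 and downward induction, $Y_l\subseteq\mathcal D^{t-l}$. In particular, $\mathbb 1\in\mathcal D^t$.

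(b) Let $q\ge1$ be the largest integer with $2q2^q\le y$. Use $n_0=2tq2^q\le n$ variables, arranged in $2tq$ blocks of size $2^q$. For each tuple $(i_1,\dots,i_q)\in[1:n_0]^q$, take the scenario $x_{i_1}\ge1,\dots,x_{i_q}\ge1$. Choose $k$ such that $N-k=(n_0/4)^q$. A point satisfies at most $|x|^q$ scenarios, so $\mathrm{opt}\ge n_0/4$.

Let $Y_l$ consist of the points in which at most $lq$ blocks are unit vectors and all other blocks equal $2^{-q}\mathbb 1$. All of them cost $n_0/2^q$. If $l<t$, then $x\in Y_l$ has at least $tq+q$ blocks of the second kind. So at least $(tq2^q)^q=(n_0/2)^q$ tuples have their entries in $q$ distinct blocks of that kind.

Simultaneous cyclic shifts within the blocks partition these tuples into orbits of size $2^q$. There are at least $(n_0/4)^q$ orbits. For each tuple, replace its $q$ blocks in $x$ by the corresponding unit vectors. The resulting point lies in $Y_{l+1}$ and satisfies the scenario of the tuple. The average of these points over an orbit is $x$. As before, Lemma 1 gives $Y_0\subseteq\mathcal D^t$.

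The ratio is thus at least $2^q/4$. By the choice of $q$, we have $2^q>y/(4(q+1))$ and $q+1\le\log_2y$. □

None of these lower bounds needs a large risk level. One may add any number of scenarios $\mathbb 1^\top x\ge\delta$ with a sufficiently small $\delta>0$ while keeping $k$ fixed. All feasible points and all constructed points satisfy them, and $\tau=k/N$ becomes arbitrarily small.

### 6.4. Proof of Theorem 1

(a) Combine Proposition 3 with Proposition 6 for $N\to\infty$.

(b) Let $\nu=\min\{k/t,\sqrt{n/t}\}\le1$. If $t\ge n$, Proposition 3 gives the bound $1+20\nu$. If $k\le t<n$, then $\nu=k/t$ and it gives $1+\nu$. Proposition 7 with $\varepsilon=2^{-19}\nu$ gives the lower bound. Both bounds apply to both closures because $\Gamma_{\mathcal D}\le\Gamma_{\mathcal Q}$.

(c) Let $l=\min\{n,k\}$. Proposition 3 gives the bound $1+20l/t$. Proposition 6, with violation number $\lfloor l/2\rfloor$ and $2\lfloor l/2\rfloor$ scenarios, gives a ratio of at least $l/(6t)$.

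(d) Use Propositions 4 and 8(b) in general, and Propositions 5 and 8(a) for $m=1$. For $n/t<4$, the trivial lower bound of one suffices.

The instances of Propositions 6, 7, and 8(a) are CKVLPs, which proves the last assertion. □

## 7. Conclusion

For covering problems with $n,k\ge2$ and accuracy $\varepsilon\le1/72$, Propositions 3 and 7 show that the worst-case number of rounds is $\Theta(\min\{k/\varepsilon,n/\varepsilon^2\})$. Quantile cuts already achieve this order, and multi-disjunctive inequalities cannot improve it. Their advantage lies in the early rounds. There, in terms of the dimension, it is exponential for single-row scenarios and a logarithmic factor in general.

These results count rounds of full closures, not the work needed to separate them. They also concern the space of the original variables. If the binary scenario variables are kept between rounds, the disjunctions become facial and finite convexification is possible [3]. One case that we leave open is the exact dependence of $\Gamma_{\mathcal D}(n,k,t)$ on $k$ for $t<\min\{n,k\}$.
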